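# The Mean of the Limit Cycle Is a Near Least Squares Solution for Randomly Ordered Blocks of Small Leverage

Claude

*Autonomous unpublished manuscript*

***Abstract*— On inconsistent data, the algebraic reconstruction technique (ART) and its block versions settle into a limit cycle. Byrne asked in 1997 whether a weighted mean of the vectors of this cycle is an approximate solution. We show that the arithmetic mean is one, provided that the blocks are visited in a fixed random order and that their largest leverage $\mu$ is below an inverse power of the logarithm of the problem size. For each data vector, with high probability, the squared residual of the mean exceeds the minimum by a relative amount of order $\mu$, up to logarithms. The condition number does not enter, and the relaxation parameter $t\in(0,2)$ is held fixed. Under white noise the covariance of the mean is at most about $2/(2-t)$ times that of least squares, and this factor is asymptotically sharp. Neither hypothesis can be dropped in general. For parallel-beam views taken with a constant angular step, the mean of a cycle is exactly a least squares solution. For the block-iterative SMART and EMML algorithms we obtain local results: with random order, small leverage, and a positive image determined by its projections, the mean is at least about half as efficient as maximum likelihood in the high-count limit.**

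***Index Terms*—Block-iterative methods, Kaczmarz method, least squares, limit cycles, tomography.**

## I. Introduction and Background

Block-iterative (BI) reconstruction methods split the data into subsets and use one subset per step. They include ART [2], the ordered subset method [4], and the block versions BI-SMART and BI-EMML [3] of the simultaneous multiplicative ART and of the expectation maximization maximum likelihood method. With noisy data they usually do not converge. The linear methods approach a limit cycle (LC) containing one image for each block [5], [6]. The standard remedies change the algorithm, either by sending the relaxation parameter to zero [7], [8] or by adding a second iteration that corrects the data [9].

Byrne [1] showed that the LC of ART retains enough information to recover the least squares solution. His construction extracts new data from the LC and restarts the algorithm, infinitely often. He asked whether a simple calculation on one LC, such as "a weighted mean of some sort," would give an approximate solution, and he left the question open.

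Averaging is well understood when a fresh independent sample is drawn at every step. The idea is that of Polyak and Juditsky [10]. For least squares with a constant step size, Bach and Moulines [11] gave bounds free of the condition number, and Défossez and Bach [12] found the asymptotic covariance. Epperly, Goldshlager, and Webber [13] proved that the averaged iterates of randomized ART converge to the least squares solution. These are the closest earlier results. They do not apply to an LC, in which the same order is repeated forever and each image depends on the blocks that follow it. Indeed, Shao [14] points out, for cyclic reflections, that the mean of the cycle need not be the least squares solution.

Work on fixed or shuffled orders has treated a single pass [15], error bounds that depend on strong convexity [16], convergence rates for consistent systems [17], [18], and high-dimensional limits for random data [19]. We know of no earlier relative error bound for the mean of an LC that is free of the condition number. We prove such a bound in the setting of [1], a fixed but random ordering, and we determine how much statistical efficiency the mean loses.

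## II. Overview

Let $A_1,\dots,A_M$ be the blocks of a system $Ax=b$, let $H_m=A_m^TA_m$, and let $H=A^TA$. Let $x^*$ be the least squares solution, and $\bar z$ the mean of the LC $\{z^1,\dots,z^M=z^0\}$. The steps around the cycle sum to zero, which gives

$$H(x^*-\bar z)=\sum_m (H_m-H/M)(z^{m-1}-x^*).$$

If $z^{m-1}$ were independent of the $m$th block, the terms on the right would have mean zero and would largely cancel. In an LC they are dependent, and the dependence passes through the inverse of a matrix that may be nearly singular.

We avoid that inverse. We cut the cycle into halves and show that the cancellation occurs on each half for all starting vectors at once, with errors measured by $\|Av\|$ instead of $\|v\|$. Averaging over the position of the cut removes the starting vector from the estimate. An adjoint iteration, which runs around the cycle backward, then gives the covariance of $\bar z$.

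Section III states these results and shows why the hypotheses are needed. Section IV treats equally spaced views, and Section V treats BI-SMART and BI-EMML. The proofs are in the Appendices.

## III. The ART Algorithm and Its Block Versions

Let $A$ have $N$ columns and full column rank. Matrix norms are spectral norms, and $\preceq$ is the semidefinite order. We fix $t\in(0,2)$ and assume $\|A_m\|^2\le t$ for all $m$. The step that uses block $m$ is

$$z'=z+A_m^T(b_m-A_mz). \tag{1}$$

We call the blocks *normalized* if $A_mA_m^T=tI$ for all $m$. Then (1) is an orthogonal projection with relaxation parameter $t$. Relaxed ART is the case of single rows scaled to length $\sqrt t$. As in [1], least squares refers to the scaled equations.

We choose one ordering of the blocks uniformly at random and repeat it cyclically. The matrix $I-H_m$ fixes each $v$ with $A_mv=0$ and shortens every other vector. A full sweep is therefore a strict contraction, and the LC exists and is unique. It depends linearly on $b$, and we write

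$$z^k=Z_kb,\qquad \bar z=M^{-1}\sum_{k=1}^M z^k=Zb.$$

The mean is the limit of the averages over successive sweeps, so it requires the storage of one additional image.

The *leverage* of block $m$ is $\ell_m=\|A_mH^{-1/2}\|^2$, the largest fraction of $\|Av\|^2$ that this block can carry. Set

$$\mu=\max_m\ell_m. \tag{2}$$

Always $\mu\ge1/M$, and for single rows the leverages have average $N/M$. An invertible change of the unknowns leaves $\mu$ unchanged, so small $\mu$ places no restriction on the condition number. For $0<\delta<1/2$ let

$$\varepsilon=C_t\sqrt\mu\,\log^{7}(MN/\delta), \tag{3}$$

where $C_t$ is a sufficiently large constant depending only on $t$. When all blocks are single rows, the exponent 7 may be replaced by 3.

*Theorem 1:* Suppose $\varepsilon\le1$. For each $b$, with probability at least $1-\delta$ over the ordering,

$$\|b-A\bar z\|^2\le(1+\varepsilon^2)\,\|b-Ax^*\|^2. \tag{4}$$

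Now suppose that $b$ is $Ax$ plus noise with mean zero and covariance $\sigma^2I$. For a given ordering, $x^*$ and $\bar z$ are unbiased, with covariances $\sigma^2H^{-1}$ and $\sigma^2ZZ^T$. The next theorem compares them. It also covers data chosen after the ordering is known.

*Theorem 2:* Suppose $\varepsilon\le1$. With probability at least $1-\delta$, the ordering has all of the following properties.

i) We have

$$ZZ^T\preceq\frac{(2+\varepsilon)H^{-1}-M^{-1}I}{2-t}. \tag{5}$$

If the blocks are normalized, the reverse inequality holds with $2-\varepsilon$ in place of $2+\varepsilon$.

ii) For all $b$ simultaneously,

$$\|b-A\bar z\|^2\le\frac{2+\varepsilon}{2-t}\,\|b-Ax^*\|^2. \tag{6}$$

iii) If the blocks are normalized, then $\|(2-t)A_jZ_kZ_k^TA_j^T-tI\|\le\varepsilon$ for all $j$ and $k$.

Consider unrelaxed ART, with $t=1$. By iii), each image of the LC, reprojected along any ray, has variance close to $\sigma^2$. It is as noisy as one raw measurement. By i), the corresponding variance for the mean is at most $(2+\varepsilon)\mu\sigma^2$.

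For ART with any $t$, we have $\operatorname{tr}H=tM$. Taking traces in i) gives, for the expectation over the noise,

$$\Big|\,E\|A(\bar z-x^*)\|^2-\frac{t(N-1)}{2-t}\sigma^2\Big|\le\frac{\varepsilon N}{2-t}\sigma^2.$$

Thus the factor $2/(2-t)$ is attained as $N\to\infty$ and $\varepsilon\to0$. Since $E\|b-Ax^*\|^2=(M-N)\sigma^2$, a relative excess of order $N/M$ does occur. When the leverages are comparable, this matches (4) up to logarithms.

Neither the random ordering nor the small leverage can be omitted, even if other weights are allowed.

*Theorem 3:* There is $c>0$ such that, for all large even $M$, the following hold for ART with $t=1$.

i) There are an inconsistent system with $N=2$ and $\mu\le1/(cM)$, and an ordering, for which every convex combination $z$ of the LC has $\|b-Az\|^2\ge cM^2\|b-Ax^*\|^2$.

ii) There is an inconsistent system with $\mu=1$ for which, for at least half of the orderings, every affine combination $z$ of the LC has $\|b-Az\|^2\ge cM\|b-Ax^*\|^2$.

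Large leverages can be removed if blocks may be repeated. Given $K\ge1$, replace each nonzero block by $k_m=\lceil K\ell_m\rceil$ copies of $(A_m,b_m)/\sqrt{k_m}$. The least squares problem is unchanged, and now $\mu\le1/K$. Because $\sum_m\ell_m\le N$, there are at most $M+KN$ blocks. With $K$ large enough, Theorem 1 therefore applies to every system of full column rank.

A penalty $\|Rx\|^2$ can also be included. Append the equations $Rx/\sqrt M=0$ to each block, and apply the theorems to the enlarged blocks.

## IV. Equally Spaced Views

Symmetry can take the place of randomness, and then the mean is exact. In this section the $A_m$ may be bounded operators between Hilbert spaces, and no rank condition is needed.

*Theorem 4:* Let $A_m$ and $b_m$ be defined for all integers $m$, with $A_m^TA_m$ and $A_m^Tb_m$ of period $M$. Suppose that $A_mA_l^T=\Gamma_{m-l}$, where the operators $\Gamma_i$ commute with one another. Then the mean of any $M$-periodic orbit of (1), with the blocks in their natural order, is a least squares solution.

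For example, let $R_\phi$ be the parallel-beam projection at angle $\phi$. It maps $L^2$ of the unit disk to $L^2[-1,1]$ with weight $(2\sqrt{1-s^2})^{-1}$. Let $U_n$ denote the Chebyshev polynomials of the second kind. The functions $\sqrt{1-s^2}\,U_n(s)$ form a basis of eigenfunctions of $R_\phi R_\psi^T$, with eigenvalues $U_n(\cos(\phi-\psi))/(n+1)$ [23], [24].

Take $A_m=\sqrt t\,R_{m\alpha}$, where $M\alpha$ is a multiple of $\pi$. Extend the data using $R_{\phi+\pi}f(s)=R_\phi f(-s)$. The hypotheses of Theorem 4 then hold. Hence, for view-by-view ART with a constant angular step, the mean of a cycle is a least squares reconstruction, however inconsistent the views are.

## V. The BI-SMART and BI-EMML Algorithms

Let $P$ be a nonnegative matrix with $N$ columns, full column rank, and no zero row. Partition its rows into sets $I_1,\dots,I_M$, and write $\sum^m$ and $\prod^m$ for sums and products over $i\in I_m$. Assume that $\sum^mP_{ij}\le t\le1$ for all $m$ and $j$. For data $y>0$, the BI-SMART and BI-EMML steps are, respectively,

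$$z_j'=z_j{\prod}^m\Big(\frac{y_i}{(Pz)_i}\Big)^{P_{ij}},\qquad z_j'=z_j+z_j{\sum}^mP_{ij}\Big(\frac{y_i}{(Pz)_i}-1\Big). \tag{7}$$

Let $\mathrm{KL}(u,v)=\sum_i[u_i\log(u_i/v_i)+v_i-u_i]$. Fix an image $x^\circ>0$, and put

$$y^\circ=Px^\circ,\quad \Lambda=\operatorname{diag}(y^\circ),\quad \Xi=\operatorname{diag}(x^\circ),\quad A=\Lambda^{-1/2}P\,\Xi^{1/2}.$$

*Theorem 5:* Suppose $\varepsilon\le1$ for the blocks of this $A$. Fix an ordering with the properties in Theorem 2, a positive starting vector, and either algorithm in (7). For all $y$ sufficiently close to $y^\circ$, the algorithm converges to an LC, and its mean satisfies

$$\mathrm{KL}(y,P\bar z)\le\frac{2+2\varepsilon}{2-t}\,\min_{x\ge0}\mathrm{KL}(y,Px). \tag{8}$$

The same holds with the arguments of KL exchanged on both sides.

If the $\tau y_i$ are independent Poisson variables with means $\tau y_i^\circ$, then, as $\tau\to\infty$, the vector $\sqrt\tau(\bar z-x^\circ)$ is asymptotically normal with mean zero and covariance

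$$\Sigma\preceq\frac{2+\varepsilon}{2-t}\,(P^T\Lambda^{-1}P)^{-1}. \tag{9}$$

The inverse matrix in (9) is the asymptotic covariance of the maximum likelihood estimate, and the factor in front is at most $2+\varepsilon$. The Poisson model here allows one rescaling factor common to all blocks. Unlike Theorems 1 and 2, this result is local. The admissible noise level depends on $P$, $x^\circ$, the ordering, and the starting vector.

## VI. Conclusions

For linear block iterations with small leverages and a random ordering, the question raised in [1] has a positive answer. The arithmetic mean of one LC nearly minimizes the residual, whatever the conditioning of the system. For unrelaxed ART the price is essentially a factor of two in variance. For equally spaced parallel views there is no loss.

We have not optimized the constants or the powers of the logarithm, and the bounds should not be read as numerical estimates for a particular scanner. For the multiplicative algorithms we have proved nothing about the mean when the noise is large or the image has zero pixels.

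## Appendix A

This appendix proves Theorems 1 and 2. The letter $C$ denotes constants depending only on $t$. Write

$$\|v\|_H=\|Av\|,\qquad L=\log(60M^3N/\delta).$$

Since $\varepsilon\le1$ and $C_t$ is large, we may take $\sqrt\mu L^7$ (for single rows, $\sqrt\mu L^3$) to be as small as needed. An orthogonal transformation within each block, followed by the deletion of zero rows, lets us assume that no block has more than $N$ rows. This does not change the iteration, $x^*$, or $ZZ^T$, and it does not increase $\|b-Ax^*\|$.

We use two concentration inequalities. In both, $E_k$ denotes conditional expectation at time $k$.

*Freedman's inequality* [20, Cor. 1.3]: Let $W_k$ be $d_1\times d_2$ martingale differences with $\|W_k\|\le R$, and fix $\sigma>0$. Outside an event of probability $(d_1+d_2)e^{-L}$,

$$\Big\|\sum_{l\le k}W_l\Big\|\le2(\sigma\sqrt L+RL)$$

for every $k$ such that $\sum_{l\le k}E_{l-1}W_lW_l^T$ and $\sum_{l\le k}E_{l-1}W_l^TW_l$ have norms at most $\sigma^2$.

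*Chernoff's inequalities:* Let $Y_k$ be finitely many adapted $q\times q$ matrices with $0\preceq Y_k\preceq RI$. Each of the bounds

$$\sum E_{k-1}Y_k\preceq2\sum Y_k+2RL\,I,\qquad \sum Y_k\preceq2\sum E_{k-1}Y_k+RL\,I \tag{A1}$$

fails with probability at most $qe^{-L}$.

To see this, take $R=1$ and use $e^{-y}\le1-y/2$ and $e^y\le1+2y$ on $[0,1]$. For fixed symmetric $B$ and random symmetric $Y$, we have $E\operatorname{tr}e^{B+Y}\le\operatorname{tr}\exp(B+\log Ee^Y)$ [21, Cor. 3.3]. Hence $\operatorname{tr}\exp\sum(E_{k-1}Y_k/2-Y_k)$ and $\operatorname{tr}\exp\sum(Y_k-2E_{k-1}Y_k)$ are supermartingales starting at $q$. Markov's inequality gives (A1).

*Arcs:* Let $n=\lfloor M/2\rfloor$. An *arc* is a list $B_1,\dots,B_n$ of consecutive blocks of the cyclic ordering, read in either direction. There are $2M$ arcs, and each is a uniform sample without replacement.

On a given arc, $E_k$ conditions on the indices of the first $k$ blocks. Put

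$$G_k=B_k^TB_k,\qquad \bar G_k=E_{k-1}G_k,\qquad Q^{k,l}=(I-G_k)\cdots(I-G_{l+1}),$$

with $Q^{k,k}=I$. Each $Q^{k,l}$ has norm at most one. At least $M/2$ blocks are available at every step. So, for any function $f$ with positive semidefinite values,

$$E_{k-1}f(B_k)\preceq\frac2M\sum_jf(A_j). \tag{A2}$$

For each arc we shall discard at most $M^2+M+4$ events, each of probability at most $5Ne^{-L}$. Their total probability is at most $\delta$. The statements below hold for all arcs once these events are discarded. Only the events in the proof of Theorem 1 depend on $b$.

The first lemma uses Serfling's martingale for sampling without replacement [22].

*Lemma 1:* Let $D_k=MH^{-1/2}\bar G_kH^{-1/2}-I$. Then $\|D_k\|\le\eta$ for all $k\le n$, where $\eta=C\sqrt{\mu L}\le1/2$. In particular, $H/M\preceq2\bar G_k$.

*Proof:* We have $D_1=0$ and

$$D_{k+1}-D_k=\frac{M}{M-k}H^{-1/2}(\bar G_k-G_k)H^{-1/2}.$$

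These are martingale differences of norm at most $2\mu$. By (A2), their conditional variances sum to at most $4\mu I$. Apply Freedman's inequality. ∎

For a sequence $\Phi=(\Phi^0,\Phi^1,\dots)$ of vectors or matrices with $N$ rows, define

$$S(\Phi)=\sum_{k=1}^n(\Phi^{k-1})^TG_k\Phi^{k-1},\qquad F(\Phi)=\frac1M\sum_{k=1}^n(\Phi^{k-1})^TH\Phi^{k-1},$$

$$X_k(\Phi)=H^{-1/2}\sum_{l=1}^k\Big(G_l-\frac HM\Big)\Phi^{l-1},\qquad V_k(\Phi)=\max_j\Big\|\frac1M\sum_{l=0}^{k-1}A_j\Phi^l(\Phi^l)^TA_j^T\Big\|.$$

Thus $S$ measures the sequence on the blocks actually met, while $F$ measures it on the full system.

*Lemma 2:* Fix $\gamma,\sigma>0$. Let $\Phi^k$ have $q\le2N$ columns and be determined by the first $k$ blocks. Suppose that $\|B_k\Phi^{k-1}\|\le\gamma$ for every ordering and every $k$. Outside a further event of probability $5Ne^{-L}$,

$$F(\Phi)\preceq4S(\Phi)+4\gamma^2L\,I, \tag{A3}$$

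and

$$\|X_k(\Phi)\|\le C(\sigma\sqrt L+\gamma\sqrt\mu\,L) \tag{A4}$$

whenever $\mu\|F(\Phi)\|\le\sigma^2$ and $V_k(\Phi)\le\sigma^2$. If $q=1$, the first of these conditions implies the second.

*Proof:* Inequality (A3) follows from (A1) and Lemma 1.

For (A4), let $W_l=H^{-1/2}G_l\Phi^{l-1}$, so that $\|W_l\|\le\gamma\sqrt\mu$. By (A2) and the identity $\sum_jH^{-1/2}A_j^TA_jH^{-1/2}=I$,

$$\sum_{l\le k}E_{l-1}W_l^TW_l\preceq2\mu F(\Phi),\qquad \sum_{l\le k}E_{l-1}W_lW_l^T\preceq2V_k(\Phi)I.$$

Centering decreases both sums, so Freedman's inequality bounds $\sum_{l\le k}(W_l-E_{l-1}W_l)$ as required. This sum differs from $X_k(\Phi)$ by $M^{-1}\sum_{l\le k}D_lH^{1/2}\Phi^{l-1}$. By the Cauchy–Schwarz inequality, the difference has norm at most $\eta\|F(\Phi)\|^{1/2}\le C\sigma\sqrt L$.

If $q=1$, bounding the norm by the trace gives $V_k\le\mu F$. ∎

*Lemma 3:* If the vectors $v^k$ satisfy $v^k=v^{k-1}+B_k^T(d_k-B_kv^{k-1})+g/M$, then, for every ordering,

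$$S(v)\le C\Big(\|v^0\|^2+\sum_k\|d_k\|^2+\|H^{-1/2}g\|\,F(v)^{1/2}\Big).$$

For a periodic sequence, the same bound holds over a full period, without the term $\|v^0\|^2$.

*Proof:* Put $u_k=B_kv^{k-1}$ and $w^k=v^k-g/M$. Then

$$\|w^k\|^2\le\|v^{k-1}\|^2+2\langle u_k,d_k-u_k\rangle+t\|d_k-u_k\|^2\le\|v^{k-1}\|^2-(1-t/2)\|u_k\|^2+C\|d_k\|^2.$$

Also $\|v^k\|^2\le\|w^k\|^2+2\langle g,v^k\rangle/M$. Sum the first inequality for $k\le n$ and the second for $k<n$, or both over a period. Then use the Cauchy–Schwarz inequality. ∎

Apply Lemma 3 and (A3) to $\Phi^k=Q^{k,0}$, with $\gamma=\sqrt2$. We obtain

$$S(Q^{\cdot,0})\preceq CI,\qquad F(Q^{\cdot,0})\preceq CL\,I. \tag{A5}$$

The next lemma is needed only for blocks with several rows.

*Lemma 4:* Let $K$ be a power of two with $16\mu M\le K<n$, and let $w=\lceil\sqrt{\mu MK}\,\rceil$. For each $j$,

$$\sum_{K\le l<\min(2K,n)}A_jQ^{l,l-w}(Q^{l,l-w})^TA_j^T\preceq CLw\,I.$$

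*Proof:* Since $\mu M\ge1$, we have $w\le2\sqrt{\mu MK}\le K/2$.

We first estimate a conditional expectation on an arbitrary arc, with no events discarded. Let $\chi_k$ be the indicator that $\|D_l\|\le\eta$ for all $l\le k$. It is determined at time $k-1$. Fix $s\le n-w$ and a unit vector $u$, and set

$$h^k=Q^{k,s}A_j^Tu,\qquad \varphi_k=\|H^{-1/2}h^k\|^2.$$

Then $\varphi_s\le\mu$. Writing $h=h^{k-1}$, we have

$$\varphi_k\le\varphi_{k-1}-2h^TH^{-1}G_kh+\mu\|B_kh\|^2.$$

When $\chi_k=1$,

$$-2Mh^TH^{-1}\bar G_kh\le-2\|h\|^2+\varphi_{k-1}+\eta^2\|h\|_H^2,\qquad \|h\|_H^2\le2M\,E_{k-1}\|B_kh\|^2.$$

Consequently

$$E_{k-1}(\chi_k\varphi_k)+\frac2M\chi_k\|h\|^2\le\Big(1+\frac1M\Big)\chi_k\varphi_{k-1}+(\mu+2\eta^2)E_{k-1}\|B_kh\|^2.$$

Divide by $(1+1/M)^{k-s}\le e$, apply $E_s$, and sum over $s<k\le s+w$. The terms in $\varphi$ telescope because $\chi_k$ is nonincreasing. By Lemma 3, $\sum_k\|B_kh^{k-1}\|^2\le C$. Since $\|h^k\|$ is also nonincreasing, we find

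$$E_s\big(\chi_{s+w}\|Q^{s+w,s}A_j^Tu\|^2\big)\le C\mu LM/w. \tag{A6}$$

Now split the sum in the lemma according to the residue of $l$ modulo $w$. One class has at most $2K/w$ terms, and they involve disjoint runs of $w$ blocks. The transposed product $(Q^{l,l-w})^T$ is a forward product on the reversed arc.

Multiply each term by the indicator $\chi$ of the reversed arc at the end of its run. In the reversed order, these matrices are adapted and have norm at most 2. By (A6), their conditional means sum to at most $C\mu LMKw^{-2}I\preceq CL\,I$. By (A1), the matrices themselves sum to at most $CL\,I$. The indicators equal one by Lemma 1. Adding the $w$ classes proves the claim. Over all $j$ and $K$, at most $M^2$ events have been discarded. ∎

Let $\beta=C_1\sqrt\mu L^{11/2}$, or $\beta=C_1\sqrt\mu L^2$ for single rows. The constant $C_1\ge1$ is chosen in the next proof.

*Lemma 5:* For each $i$, the matrices $h^k=Q^{k,0}A_i^T$ satisfy, for $0\le k\le n$,

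$$\|H^{-1/2}h^k\|\le\beta,\qquad \Big\|\frac1MH^{1/2}\sum_{l<k}h^l\Big\|\le3\beta.$$

*Proof:* In this proof the constants $C$ do not depend on $C_1$. Write $\hat h^k=H^{-1/2}h^k$, $X_k=X_k(h)$, and $T=I-H/M$. The second matrix in the lemma equals $\hat h^0-\hat h^k-X_k$. It therefore suffices to bound $\|\hat h^k\|$ and $\|X_k\|$ by $\beta$.

We have $\hat h^k=T\hat h^{k-1}-(X_k-X_{k-1})$. Summation by parts gives

$$\hat h^k=T^k\hat h^0-X_k+\sum_{l=1}^{k-1}T^{k-l-1}(I-T)X_l.$$

The spectrum of $H/M$ lies in $(0,t]$, so $\|T\|\le1$ and $\|T^l(I-T)\|\le C/(l+1)$. Hence

$$\|\hat h^k\|\le\sqrt\mu+CL\max_{l\le k}\|X_l\|. \tag{A7}$$

By (A5), $\|F(h)\|\le CL$. For single rows, (A4) with $\gamma=2$ and $\sigma^2=C\mu L$ gives $\|X_l\|\le C\sqrt\mu L$, and (A7) finishes the proof.

In general we use induction on $k$. Suppose that $\|\hat h^l\|\le\beta$ for all $l<k$. For such $l$ and any unit vector $u$,

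$$(l+1)\|h^lu\|^2\le\sum_{s\le l}\|h^su\|^2\le\beta\sum_{s\le l}\|h^su\|_H\le C\beta\sqrt{(l+1)ML}.$$

Let $K$ and $w$ be as in Lemma 4, and let $K\le l<\min(2K,k)$. Since $l-w\ge K/2$, we get $\|h^{l-w}\|^2\le C\beta\sqrt{LM/K}$. Also $h^l=Q^{l,l-w}h^{l-w}$. By Lemma 4, these values of $l$ contribute to $V_k(h)$ at most

$$C\beta\sqrt{LM/K}\cdot Lw/M\le C\beta\sqrt\mu\,L^{3/2}.$$

There are at most $CL$ values of $K$. The remaining indices satisfy $l<32\mu M$ and contribute at most $C\mu$. Thus $V_k(h)$ and $\mu\|F(h)\|$ are both bounded by the deterministic number $\sigma^2=C\beta\sqrt\mu L^{5/2}$. By (A4), for all $l\le k$,

$$\|X_l\|\le C(\beta\sqrt\mu\,L^{7/2})^{1/2}=\frac{C\beta}{\sqrt{C_1}\,L}.$$

For $C_1$ large, this and (A7) give $\|X_k\|\le\beta$ and $\|\hat h^k\|\le\beta$. ∎

We can now control all trajectories on an arc at once. Put $\varepsilon_0=C\beta\sqrt L$, with $C$ large.

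*Lemma 6:* Let $p^0$ and $g$ be any vectors, possibly depending on the ordering, and let

$$p^k=(I-G_k)p^{k-1}+g/M. \tag{A8}$$

With $\xi=(H^{1/2}p^0,H^{-1/2}g)$, we have, for all $j$ and all $k\le n$,

$$\|A_jp^k\|\le\varepsilon_0\|\xi\|,\qquad F(p)\le4S(p)+\varepsilon_0^2\|\xi\|^2,\qquad \|X_n(p)\|\le\varepsilon_0\|\xi\|.$$

*Proof:* We have $p^k=\Phi^k\xi$, where

$$\Phi^k=\Big[\,Q^{k,0}H^{-1/2},\ \ \frac1M\sum_{l=1}^kQ^{k,l}H^{1/2}\Big].$$

Consider the arc that begins with $B_k$ and runs in the opposite direction. The two parts of $(A_j\Phi^k)^T$ are the two matrices of Lemma 5 for that arc, with $i=j$. Hence $\|A_j\Phi^k\|\le4\beta$, which gives the first claim and $V_n(\Phi)\le16\beta^2$.

To apply Lemma 2 with $\gamma=4\beta$, replace $\Phi^k$ by zero whenever $\max_j\|A_j\Phi^k\|>4\beta$. The new sequence is adapted, and it agrees with the old one outside the discarded events. Now (A3) gives the second claim.

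For the third claim, let $\|\xi\|=1$. Apply Lemma 3 to $p^k-p^0$, with $d_k=-B_kp^0$. Since $\sum\|d_k\|^2\le1$, this gives $S(p)\le C(1+F(p)^{1/2})$. With the second claim it follows that $F(p)\le C$. So $\|F(\Phi)\|\le C$, and (A4) applies with $\sigma=C\beta$. Since $\mu L\le1$, it gives $\|X_n(\Phi)\|\le C\beta\sqrt L$. ∎

It remains to close the cycle. Number the blocks cyclically in either direction, and let $p$ be any sequence of vectors with period $M$. Denote by $S^\circ$, $F^\circ$, and $X^\circ$ the sums defining $S(p)$, $F(p)$, and $X_n(p)$, taken over a full period.

Fix $g$. For each $s$, let $p_s$ solve (A8) on the arc following position $s$, with $p_s^0=p^s$. Put $v_s^k=p^{s+k}-p_s^k$.

*Lemma 7:* We have

$$F^\circ\le C\big(S^\circ+\|H^{-1/2}g\|^2+\max_s[F(v_s)+S(v_s)]\big),$$

$$\|X^\circ\|\le3\varepsilon_0\big(F^\circ+\|H^{-1/2}g\|^2\big)^{1/2}+3\max_s\|X_n(v_s)\|.$$

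*Proof:* Average over the $M$ values of $s$. The average of an arc sum is $n/M\ge1/3$ times the full sum. The vectors $\xi_s$ of Lemma 6 have mean square $F^\circ+\|H^{-1/2}g\|^2$. The second inequality now follows from Lemma 6 and the triangle inequality.

For the first, Lemma 6 gives, on the arc following $s$,

$$F(p)\le2F(p_s)+2F(v_s)\le16S(p)+16S(v_s)+2\varepsilon_0^2\|\xi_s\|^2+2F(v_s).$$

Average over $s$, and absorb $2\varepsilon_0^2F^\circ$ into the left side. ∎

We choose $C_t$ so that $\varepsilon$ exceeds each multiple $C\varepsilon_0\sqrt L$ that occurs below. This is possible because $\varepsilon_0\sqrt L=C\sqrt\mu L^{13/2}$, or $C\sqrt\mu L^3$ for single rows.

*Proof of Theorem 1:* Let $r=b-Ax^*$, which we may assume is nonzero. Let $r_k$ be its part belonging to $B_k$. The periodic sequence $p^k=z^k-x^*$ satisfies

$$p^k=p^{k-1}+B_k^T(r_k-B_kp^{k-1}).$$

Summing over a period gives $\sum_kG_kp^{k-1}=A^Tr=0$. Hence $\|X^\circ\|=\|A(\bar z-x^*)\|$. By Lemma 3, $S^\circ\le C\|r\|^2$.

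Take $g=0$ in Lemma 7. Each $v_s$ solves the same recursion as $p$, starting from zero, and is therefore adapted. Lemma 3 gives $S(v_s)\le C\|r\|^2$ for every ordering. So Lemma 2 applies with $q=1$, $\gamma=C\|r\|$, and $\sigma^2=C\mu L\|r\|^2$. It gives

$$F(v_s)\le CL\|r\|^2,\qquad \|X_n(v_s)\|\le C\sqrt\mu\,L\|r\|.$$

By Lemma 7, $F^\circ\le CL\|r\|^2$, and then

$$\|A(\bar z-x^*)\|\le C\varepsilon_0\sqrt L\,\|r\|\le\varepsilon\|r\|.$$

Since $r$ is orthogonal to the range of $A$, (4) follows. ∎

*Proof of Theorem 2:* Index the data $b_k$ in the order of the cycle. Given a periodic sequence $g_k$, the backward recursion

$$p^{k-1}=(I-G_k)p^k+g_{k-1}$$

has a unique periodic solution, because a sweep is a strict contraction. By (1),

$$\langle p^k,z^k\rangle-\langle p^{k-1},z^{k-1}\rangle=\langle B_kp^k,b_k\rangle-\langle g_{k-1},z^{k-1}\rangle.$$

Summing gives $\sum_k\langle g_k,z^k\rangle=\sum_k\langle B_kp^k,b_k\rangle$. From now on we number $p$ and the blocks in the backward direction. Then the linear functional $b\mapsto\sum_k\langle g_k,z^k\rangle$ has squared norm $S^\circ$.

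i) Take $g_k=g/M$, with $\|H^{-1/2}g\|=1$. Then $g^TZZ^Tg=S^\circ$. The sequence $p$ satisfies (A8), so all the $v_s$ vanish. Let $\bar p$ be the mean of $p$. Summing $\|p^k-g/M\|^2=\|(I-G_k)p^{k-1}\|^2$ over a period gives

$$(2-t)S^\circ\le\sum_k\big(2\|B_kp^{k-1}\|^2-\|G_kp^{k-1}\|^2\big)=2\langle g,\bar p\rangle-\frac{\|g\|^2}{M}. \tag{A9}$$

Equality holds for normalized blocks.

In particular, $S^\circ\le C\sqrt{F^\circ}$. Lemma 7 gives first $F^\circ\le C$, and then $\|X^\circ\|\le C\varepsilon_0$. Summing (A8) gives $\sum_kG_kp^{k-1}=g$, so $X^\circ=H^{-1/2}g-H^{1/2}\bar p$. Therefore $|\langle g,\bar p\rangle-1|\le C\varepsilon_0$. Substitution in (A9) proves both bounds.

ii) Consistent data give a constant cycle, so $ZA=I$ and $\bar z-x^*=Zr$. The orthogonal projection $\Pi=I-AH^{-1}A^T$ fixes $r$. By (5),

$$Z\Pi Z^T=ZZ^T-H^{-1}\preceq\frac{t+\varepsilon}{2-t}H^{-1}.$$

Thus $\|AZr\|^2\le(t+\varepsilon)(2-t)^{-1}\|r\|^2$. Adding $\|r\|^2$ gives (6).

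iii) Let $a=A_j^Tu$ with $\|u\|=1$, so that $\|a\|^2=t$. Take $g_k=a$ at the chosen position $k$ of the cycle, and zero at the other positions. Then $S^\circ=a^TZ_kZ_k^Ta$.

Start the backward numbering at that position. Let $p^-$ be the result of applying all $M$ factors $I-G_l$ to $p^0$, so that $p^0=p^-+a$. Since the blocks are normalized,

$$(2-t)S^\circ=\|p^0\|^2-\|p^-\|^2=t+2\langle a,p^-\rangle. \tag{A10}$$

Use Lemma 7 with $g=0$. Each $v_s$ is zero until $a$ is added, if that happens on its arc, and is then multiplied by successive factors $I-G_l$. By (A5), $F(v_s)+S(v_s)\le CL$. Hence $F^\circ\le C(S^\circ+L)$.

Some $s$ with $M-n\le s<M$ has $\|p^s\|_H^2\le3F^\circ$. For this $s$ we have $p^-=p_s^{M-s}$, so Lemma 6 gives

$$|\langle a,p^-\rangle|\le\|A_jp^-\|\le C\varepsilon_0(S^\circ+L)^{1/2}.$$

With (A10), this gives first $S^\circ\le C$, and then $|(2-t)S^\circ-t|\le C\varepsilon_0\sqrt L\le\varepsilon$. ∎

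## Appendix B

*Proof of Theorem 3:* i) Let $\Delta=\pi/M$, and let $\phi_k=\Delta\min(k,M-k)$ for $0\le k\le M$, extended periodically. The $k$th equation has row $a_k=(\cos\phi_k,\sin\phi_k)$ and right side $b_k=\operatorname{sign}(\phi_k-\phi_{k+1})$. Put

$$a_k^\perp=(-\sin\phi_k,\cos\phi_k),\qquad \rho=\cot(\Delta/2),\qquad z^k=b_ka_k+\rho a_k^\perp.$$

Then $\langle z^{k-1},a_k^\perp\rangle=\sin\Delta+\rho\cos\Delta=\rho$. So $z^k$ is the projection of $z^{k-1}$ onto the $k$th line, and these vectors form the LC.

Each $z^k$ has inner product at least $\rho/\sqrt2-1$ with the unit vector $(-1,1)/\sqrt2$. Hence every convex combination $z$ has norm at least a constant times $M$.

As $M\to\infty$, the eigenvalues of $H/M$ tend to $1/2\pm1/\pi$. Therefore $\mu=O(1/M)$, and $\|Az\|^2$ is at least a constant times $M^3$. Since $\|b-Ax^*\|^2\le\|b\|^2=M$, the bound follows. The system is inconsistent because its LC is not constant.

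ii) Take $N=M-1$, with the equations

$$x_1=1,\qquad x_1=-1,\qquad (x_1+x_j)/\sqrt2=0\quad(2\le j\le N).$$

The minimum squared residual is 2. Each $x_j$ with $j\ge2$ occurs in only one equation. That equation has leverage one, and its step must vanish on the LC. So $x_j$ is constant on the LC. It equals $-1$ or $1$, according to which of the first two equations was used most recently before its own.

Let $k$ be the number of these coordinates equal to $-1$. Any affine combination $z$ of the LC satisfies

$$\|b-Az\|^2\ge\frac{k(z_1-1)^2+(M-2-k)(z_1+1)^2}{2}\ge\frac{2k(M-2-k)}{M-2}.$$

Under a random ordering, $k$ is uniform on $\{0,\dots,M-2\}$. For large $M$, the ratio $k/(M-2)$ lies in $[1/5,4/5]$ with probability at least $1/2$. ∎

*Proof of Theorem 4:* For all integers $m$, set $c_m=b_m-A_mz^{m-1}$, so that $z^m-z^{m-1}=A_m^Tc_m$. Any $M$ consecutive steps sum to zero. Applying $A_m$ gives

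$$\sum_{l=0}^{M-1}\Gamma_lc_{m-l}=0. \tag{B1}$$

Next, $z^{m-1}-\bar z=\sum_{i=1}^{M-1}(1-i/M)A_{m-i}^Tc_{m-i}$. The residuals $e_m=b_m-A_m\bar z$ therefore satisfy

$$e_m=c_m+\sum_{i=1}^{M-1}(1-i/M)\Gamma_ic_{m-i}.$$

Because the $\Gamma_i$ commute, (B1) also holds with $e$ in place of $c$. This says that $A_mu=0$ for every $m$, where

$$u=\sum_{l=0}^{M-1}A_{m-l}^Te_{m-l}=A^T(b-A\bar z).$$

Hence $\|u\|^2=\langle Au,b-A\bar z\rangle=0$, and $\bar z$ satisfies the normal equations. ∎

## Appendix C

*Proof of Theorem 5:* By the Cauchy–Schwarz inequality, $(Av)_i^2\le\sum_jP_{ij}v_j^2$. Hence $\|A_m\|^2\le t$, as Theorem 2 requires.

Introduce coordinates $z=x^\circ+\Xi^{1/2}\zeta$ and $y=y^\circ+\Lambda^{1/2}b$. Both steps in (7) are smooth near $(x^\circ,y^\circ)$, and both have the linearization

$$\zeta'=\zeta+A_m^T(b_m-A_m\zeta).$$

So the derivative of a sweep with respect to $\zeta$ has norm less than one at the origin. For all small $b$, the sweep is therefore a contraction of a fixed small ball into itself. By the implicit function theorem, its fixed point depends smoothly on $b$. The mean $\bar z(y)$ of the resulting cycle has derivative $\Xi^{1/2}Z\Lambda^{-1/2}$ at $y^\circ$.

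When all block column sums are at most one and the data are consistent, both algorithms converge from any positive start to a nonnegative solution [3]. For the data $y^\circ$, the only solution is $x^\circ$. The iteration thus enters the interior of the ball after finitely many sweeps. By continuity it does so for all nearby $y$, and it then converges to the cycle just found.

Let $\hat x$ minimize $\mathrm{KL}(y,Px)$ over $x\ge0$. As $y\to y^\circ$, we have $\mathrm{KL}(y,P\hat x)\le\mathrm{KL}(y,y^\circ)\to0$, so $\hat x\to x^\circ$. By uniqueness of the fixed point in the ball, $\bar z(P\hat x)=\hat x$. Put $d=\Lambda^{-1/2}(y-P\hat x)$. Continuity of the derivative of $\bar z$ gives

$$\Lambda^{-1/2}\big(y-P\bar z(y)\big)=\big(I-AZ+o(1)\big)d.$$

By (6), $\|(I-AZ)d\|^2\le(2+\varepsilon)(2-t)^{-1}\|d\|^2$. Also, as $u,v\to y^\circ$,

$$\mathrm{KL}(u,v)=\big(\tfrac12+o(1)\big)\|\Lambda^{-1/2}(u-v)\|^2.$$

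These facts give (8) for $y$ near $y^\circ$. The same argument applies with the arguments of KL exchanged.

For Poisson data, $\sqrt\tau\,\Lambda^{-1/2}(y-y^\circ)$ tends in distribution to a standard normal vector. In particular, $\bar z$ is defined with probability tending to one. The delta method gives $\Sigma=\Xi^{1/2}ZZ^T\Xi^{1/2}$. Since $\Xi^{1/2}H^{-1}\Xi^{1/2}=(P^T\Lambda^{-1}P)^{-1}$, (9) follows from (5). ∎
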